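\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}

\title{A short error analysis for fixed-degree polynomial\\ optimization over the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum of a form over the standard simplex lies between a lower bound coming from P\'olya's theorem and the minimum over a regular grid. Sun estimated the gap between these two bounds in terms of the range of the form. We give a short, self-contained proof of Sun's theorem. Interpolation in one variable expresses the error at a grid point exactly through averages of values of the form, so no estimate of its coefficients is needed. The resulting constant is smaller, and only exponential in the degree. The same identity gives the known quadratic bound and the optimal cubic bound, which answers a question of Sun.
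\end{abstract}

\section{Introduction and preliminaries}\label{sec:intro}

Let $f$ be a real form of degree $d\ge1$ in $n$ variables. We are interested in its extreme values
\[
\underline f:=\min_{x\in\Delta_n}f(x),\qquad \overline f:=\max_{x\in\Delta_n}f(x)
\]
on the standard simplex $\Delta_n:=\{x\in\R^n_+:\sum_{i=1}^n x_i=1\}$. By a theorem of Motzkin and Straus \cite{MS}, the stability number of a graph can be read off from such a minimum with $d=2$, so computing $\underline f$ is NP-hard. For fixed $d$ there is nevertheless a polynomial time approximation scheme, due to Bomze and de Klerk \cite{BK} for $d=2$ and to de Klerk, Laurent and Parrilo \cite{KLP} in general.

These works use an upper bound $f_{\Delta(n,r)}$ and a lower bound $f_{\min}^{(r-d)}$ for $\underline f$, both recalled below. The main theorem of Sun \cite[Section 5]{Sun} states that, for every integer $r\ge d$,
\begin{equation}\label{eq:sun}
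f_{\Delta(n,r)}-f_{\min}^{(r-d)}\le
\frac{(r+d-1)^{\underline d}-r^d}{r^{\underline d}}\binom{2d-1}{d}d^d\,(\overline f-\underline f),
\end{equation}
where $t^{\underline d}:=t(t-1)\cdots(t-d+1)$. Our purpose is to give a simpler proof of this inequality.

\subsubsection*{Notation}

We write $\mathcal H_{n,d}$ for the space of real forms of degree $d$ in $n$ variables, $e_1,\dots,e_n$ for the unit vectors, and $[n]$ for $\{1,\dots,n\}$. The set $I(n,d)$ consists of the vectors of $n$ nonnegative integers with sum $d$. For such a vector $\beta$, put $\beta!:=\prod_i\beta_i!$, $x^\beta:=\prod_i x_i^{\beta_i}$ and $x^{\underline\beta}:=\prod_i x_i^{\underline{\beta_i}}$. Throughout, $f=\sum_{\beta\in I(n,d)}f_\beta x^\beta$ and $r\ge d$.

\subsubsection*{Upper bounds using regular grids}

The points $\alpha/r$ with $\alpha\in I(n,r)$ form the regular grid $\Delta(n,r)\subseteq\Delta_n$. Restricting $f$ to them gives
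\[
f_{\Delta(n,r)}:=\min_{\alpha\in I(n,r)}f(\alpha/r)\ \ge\ \underline f .
\]
The accuracy of this bound is studied in \cite{BK,KLP,KLSa,KLSb,KLSV}.

\subsubsection*{Lower bounds based on P\'olya's representation theorem}

Let $f_{\min}^{(r-d)}$ be the largest $\lambda\in\R$ for which no coefficient of
\begin{equation}\label{eq:polya}
\Big(\sum_{i=1}^n x_i\Big)^{r-d}f-\lambda\Big(\sum_{i=1}^n x_i\Big)^{r}
\end{equation}
is negative. Evaluating \eqref{eq:polya} on $\Delta_n$ shows that $f_{\min}^{(r-d)}\le\underline f$, and by P\'olya's theorem \cite{Pol} these bounds tend to $\underline f$ as $r\to\infty$. The next formula is standard \cite{PR,Sun}. We include its proof.

\begin{lemma}\label{lem:polya}
One has $\displaystyle f_{\min}^{(r-d)}=\min_{\alpha\in I(n,r)}p(\alpha)$, where $\displaystyle p(\alpha):=\sum_{\beta\in I(n,d)}f_\beta\,\frac{\alpha^{\underline\beta}}{r^{\underline d}}$.
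\end{lemma}

\begin{proof}
The coefficient of $x^\alpha$ in $(\sum_i x_i)^{r-d}x^\beta$ is $(r-d)!/(\alpha-\beta)!$ if $\beta\le\alpha$ entrywise, and $0$ otherwise. In both cases it equals $\frac{r!}{\alpha!}\,\alpha^{\underline\beta}/r^{\underline d}$. So the coefficient of $x^\alpha$ in \eqref{eq:polya} is $\frac{r!}{\alpha!}(p(\alpha)-\lambda)$.
\end{proof}

\subsubsection*{Sampling without replacement}

Given $\alpha\in I(n,r)$, fill an urn with $r$ balls, $\alpha_i$ of them of colour $i$. For $k\in[r]$, draw a uniformly random set of $k$ balls, and let $Y_k\in I(n,k)$ record how many of each colour were drawn. Put
\[
m_k:=\E\, f(Y_k/k).
\]
Since $Y_k/k\in\Delta_n$ and $Y_r=\alpha$, we have
\begin{equation}\label{eq:mk}
\underline f\le m_k\le\overline f\quad(k\in[r]),\qquad m_r=f(\alpha/r)\ge f_{\Delta(n,r)}.
\end{equation}
Our analysis rests on the following identity.

\begin{lemma}\label{lem:key}
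For every $\alpha\in I(n,r)$,
\begin{equation}\label{eq:key}
m_r-p(\alpha)=\sum_{k=1}^{d-1}\frac{(-1)^{d-1-k}\,k^d}{k!\,(d-1-k)!}\cdot\frac{m_k-m_r}{r-k}.
\end{equation}
\end{lemma}

\begin{proof}
For $\beta\in I(n,d)$, consider the $d$-tuples of balls, repetitions allowed, whose first $\beta_1$ entries have colour $1$, whose next $\beta_2$ entries have colour $2$, and so on. Exactly $\alpha^{\underline\beta}$ of these tuples have $d$ distinct entries. The monomial $Y_k^\beta$ counts the tuples all of whose entries are drawn. For a tuple with $j$ distinct entries ($1\le j\le d$), this happens with probability $k^{\underline j}/r^{\underline j}$, a polynomial in $k$ of degree $j$ without constant term. Summing over the tuples, and then over $\beta$ with weights $f_\beta$, we get
\[
k^d m_k=\E\, f(Y_k)=P(k)\qquad(k\in[r]),
\]
where $P(t)=p(\alpha)\,t^d+(\text{terms of lower degree})$ is a polynomial with $P(0)=0$.

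As $P(r)=m_r r^d$, the quotient
\[
q(t):=\frac{P(t)-m_r t^d}{r-t}
\]
is a polynomial of degree at most $d-1$, and its coefficient of $t^{d-1}$ is $m_r-p(\alpha)$. By Lagrange interpolation at $0,1,\dots,d-1$, this coefficient also equals
\[
\sum_{k=0}^{d-1}\frac{q(k)}{\prod_{0\le j\le d-1,\ j\ne k}(k-j)}
=\sum_{k=0}^{d-1}\frac{(-1)^{d-1-k}\,q(k)}{k!\,(d-1-k)!}.
\]
It remains to insert $q(0)=0$ and $q(k)=k^d(m_k-m_r)/(r-k)$ for $1\le k\le d-1$.
\end{proof}

\subsubsection*{Contribution of the paper}

The proof of \eqref{eq:sun} in \cite{Sun} has two stages. The first bounds the gap by the spread of the Bernstein coefficients $f_\beta\,\beta!/d!$. It expands the falling factorials, applies the Vandermonde--Chu identity degree by degree, and separates the terms by sign. The second stage quotes \cite[Theorem 2.2]{KLP}, by which this spread is at most $\binom{2d-1}{d}d^d(\overline f-\underline f)$.

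The first stage can be shortened by known means. One can use $\alpha^{\underline\beta}\le\alpha^\beta$ as Powers and Reznick \cite{PR} do, or compare sampling with and without replacement as in Diaconis and Freedman \cite{DF} and Levin and Chandrasekaran \cite{LC}. The outcome is still a bound in terms of coefficients, so the second stage remains. The coefficient theorem of \cite{KLP} is likewise an input to the related analyses in \cite{KLSa,KLSb,KLSV,BCCF}.

Lemma~\ref{lem:key} replaces both stages. Its right-hand side already consists of differences of averaged values of $f$, with weights of order $1/r$, and \eqref{eq:sun} follows from the triangle inequality. The lemma also replaces the separate quadratic and cubic computations of \cite{Sun}. For $d\ge3$ it gives better bounds, and for $d=3$ the best possible one.

The ideas that enter the lemma have earlier sources. De Klerk, Laurent and Sun \cite{KLSb} used the averages $m_k$ to compare the minima over two grids, evaluating them by means of Stirling numbers. That $\E f(Y_k)$ is a polynomial in $k$ is the symmetrization argument of Minsky and Papert \cite{MP}. Extrapolating from averages over subsamples of several sizes is the generalized jackknife of Schucany, Gray and Owen \cite{SGO}; in statistical language, \eqref{eq:key} recovers a U-statistic by jackknifing the corresponding plug-in estimator. For $r=d$ it is the classical polarization formula. What we add is the observation that the sample sizes $1,\dots,d-1$ and $r$ give the whole error analysis at once.

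\subsubsection*{Structure}

Sections~\ref{sec:quad}, \ref{sec:cub} and~\ref{sec:sf} treat quadratic, cubic and square-free forms. Section~\ref{sec:gen} proves \eqref{eq:sun}. That proof uses only \eqref{eq:mk} and the two lemmas above, and can be read next.

\section{The quadratic case}\label{sec:quad}

For $d=2$ the sum in \eqref{eq:key} has one term, and we recover the bound of \cite[Section 2]{Sun}.

\begin{theorem}[Sun]\label{thm:quad}
Let $f=x^TQx$, $Q_{\max}:=\max_i Q_{ii}$ and $r\ge2$. Then
\[
f_{\Delta(n,r)}-f_{\min}^{(r-2)}\le\frac{Q_{\max}-f_{\Delta(n,r)}}{r-1}\le\frac{\overline f-\underline f}{r-1}.
\]
\end{theorem}

\begin{proof}
Choose $\alpha$ with $p(\alpha)=f_{\min}^{(r-2)}$. The number $m_1$ is an average of the values $f(e_i)=Q_{ii}$, so $m_1\le Q_{\max}$. By \eqref{eq:key} and \eqref{eq:mk},
\[
f_{\min}^{(r-2)}=\frac{r\,m_r-m_1}{r-1}\ge\frac{r f_{\Delta(n,r)}-Q_{\max}}{r-1}.
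\]
This is the first inequality. The second holds because $Q_{\max}\le\overline f$ and $f_{\Delta(n,r)}\ge\underline f$.
\end{proof}

As noted in \cite{Sun}, this theorem implies the quadratic estimates of \cite[Theorem 3.2]{KLP} and \cite[Theorem 4.1]{Yil} for the gap, and equality holds for $f=\sum_i x_i^2$ when $n$ divides $r$.

\section{The cubic case}\label{sec:cub}

For $d=3$ the sum in \eqref{eq:key} has two terms, of opposite signs.

\begin{theorem}\label{thm:cub}
Let $f\in\mathcal H_{n,3}$ and $r\ge3$. Then
\begin{equation}\label{eq:cub}
f_{\Delta(n,r)}-f_{\min}^{(r-3)}\le\frac{4}{r-2}\,(\overline f-\underline f).
\end{equation}
\end{theorem}

\begin{proof}
Choose $\alpha$ with $p(\alpha)=f_{\min}^{(r-3)}$. By \eqref{eq:mk} and \eqref{eq:key}, the gap is at most
\begin{align*}
m_r-p(\alpha)&=\frac{4(m_2-m_r)}{r-2}-\frac{m_1-m_r}{r-1}\\
&=\Big(\frac4{r-2}-\frac1{r-1}\Big)(m_2-m_r)+\frac{1}{r-1}\,(m_2-m_1).
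\end{align*}
In the last line the two weights are positive with sum $4/(r-2)$, and both differences are at most $\overline f-\underline f$.
\end{proof}

Sun \cite[Section 3]{Sun}, who also evaluates $f$ at the vertices and edge midpoints of $\Delta_n$, obtains the factor $\frac{4r}{(r-1)(r-2)}$ and asks whether it is tight. By Theorem~\ref{thm:cub} it is not. The next example shows that the factor in \eqref{eq:cub} is optimal for every $r\ge3$.

\begin{example}
Let $n=r$ and
\begin{align*}
f&=(r-2)\sum_{i\ne j}x_i^2x_j-6\sum_{i<j<k}x_ix_jx_k\\
&=\sum_{i<j<k}\big(x_i(x_j-x_k)^2+x_j(x_i-x_k)^2+x_k(x_i-x_j)^2\big).
\end{align*}
The second expression and $f(e_1)=0$ give $\underline f=f_{\Delta(n,r)}=0$. On $\Delta_n$ we have
\[
\sum_{i\ne j}x_i^2x_j=\sum_i x_i\cdot x_i(1-x_i)\le\frac14,
\]
so $\overline f=(r-2)/4$, attained at $(e_1+e_2)/2$. Finally, Lemma~\ref{lem:polya} gives
\[
f_{\min}^{(r-3)}\le p(1,\dots,1)=-\frac{6}{r^{\underline 3}}\binom r3=-1.
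\]
Thus the gap is at least $1=\frac4{r-2}(\overline f-\underline f)$, and \eqref{eq:cub} is an equality.
\end{example}

\section{The square-free case}\label{sec:sf}

If no variable occurs squared in $f$, then Lemma~\ref{lem:polya} suffices. The statement and the argument in this case are those of \cite[Section 4]{Sun}, and we record them for completeness.

\begin{theorem}[Sun]\label{thm:sf}
Let $f\in\mathcal H_{n,d}$ be square-free and $r\ge d$. Then
\[
f_{\Delta(n,r)}-f_{\min}^{(r-d)}=\Big(\frac{r^d}{r^{\underline d}}-1\Big)\big(-f_{\Delta(n,r)}\big)\le\Big(\frac{r^d}{r^{\underline d}}-1\Big)(\overline f-\underline f).
\]
\end{theorem}

\begin{proof}
Here $\alpha^{\underline\beta}=\alpha^\beta$ whenever $f_\beta\ne0$. Hence $p(\alpha)=(r^d/r^{\underline d})f(\alpha/r)$, which gives the equality. For $d=1$ all three expressions vanish. For $d\ge2$ we have $\overline f\ge f(e_1)=0$, and so $-f_{\Delta(n,r)}\le\overline f-\underline f$.
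\end{proof}

\begin{example}\label{ex:sf}
Take $f=-x_1\cdots x_d$ and $n=r=d\ge2$. Then $\overline f=0$ and $\underline f=f_{\Delta(n,r)}=-d^{-d}$, so the gap equals $(d^d/d!-1)(\overline f-\underline f)$.
\end{example}

\section{The general case}\label{sec:gen}

We now prove \eqref{eq:sun}, even with the factor $\binom{2d-1}{d}$ removed. Put
\[
c_d:=\sum_{k=1}^{d-1}\frac{k^d}{k!\,(d-1-k)!}.
\]

\begin{theorem}\label{thm:gen}
Let $f\in\mathcal H_{n,d}$ and $r\ge d\ge1$. Then
\begin{equation}\label{eq:gen}
f_{\Delta(n,r)}-f_{\min}^{(r-d)}\le\frac{c_d}{r-d+1}\,(\overline f-\underline f)
\le\frac{(r+d-1)^{\underline d}-r^d}{r^{\underline d}}\,d^d\,(\overline f-\underline f).
\end{equation}
In particular, \eqref{eq:sun} holds.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:polya} we can choose $\alpha$ with $p(\alpha)=f_{\min}^{(r-d)}$. By \eqref{eq:mk}, the gap is then at most $m_r-p(\alpha)$. In each term of \eqref{eq:key} we have $|m_k-m_r|\le\overline f-\underline f$ and $r-k\ge r-d+1$. This proves the first inequality.

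For the second, each of the $d-1$ terms of $c_d$ is at most $d^d$, so $c_d\le(d-1)d^d$, while
\[
\frac{(r+d-1)^{\underline d}-r^d}{r^{\underline d}}\ge\frac{(r+d-1)\,r^{d-1}-r^d}{r^{d-1}\,(r-d+1)}=\frac{d-1}{r-d+1}.\qedhere
\]
\end{proof}

Let us also compare with de Klerk, Laurent and Parrilo. In \cite[Theorem 1.3]{KLP} they bound the two parts of the gap separately, and for the lower part they obtain
\begin{equation}\label{eq:klp}
\underline f-f_{\min}^{(r-d)}\le\Big(\frac{r^d}{r^{\underline d}}-1\Big)\binom{2d-1}{d}d^d\,(\overline f-\underline f).
\end{equation}
Sun shows that \eqref{eq:sun} improves on the sum of their two bounds for large $r$. Since $r^d/r^{\underline d}-1\ge(d-1)/(r-d+1)$, the first bound in \eqref{eq:gen} is at most the right-hand side of \eqref{eq:klp} alone, for every $r\ge d$.

\begin{example}
For quartic forms, $c_4=\frac12+8+\frac{27}2=22$, so
\[
f_{\Delta(n,r)}-f_{\min}^{(r-4)}\le\frac{22}{r-3}\,(\overline f-\underline f).
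\]
The corresponding factor in \eqref{eq:sun} is $8960\cdot\frac{6r^2+11r+6}{(r-1)(r-2)(r-3)}$, which exceeds $\frac{53760}{r-3}$.
\end{example}

\begin{remark}
For $d\ge2$, the binomial theorem and the inequality $s^s/s!\le\mathrm e^s$ give
\[
c_d\le\frac{2^{d-1}(d-1)^d}{(d-1)!}\le(d-1)(2\mathrm e)^{d-1}.
\]
By Example~\ref{ex:sf}, no constant smaller than $d^d/d!-1$ can replace $c_d$ in the first inequality of \eqref{eq:gen}. The best constant for a bound of this form, valid for all $r\ge d$, therefore grows exponentially with $d$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BCCF} M. Bernasconi, M. Castiglioni, A. Celli, G. Farina: A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693 (2026).

\bibitem{BK} I.M. Bomze, E. de Klerk: Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. J. Global Optim. 24(2), 163--185 (2002).

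\bibitem{DF} P. Diaconis, D. Freedman: Finite exchangeable sequences. Ann. Probab. 8(4), 745--764 (1980).

\bibitem{KLP} E. de Klerk, M. Laurent, P.A. Parrilo: A PTAS for the minimization of polynomials of fixed degree over the simplex. Theoret. Comput. Sci. 361(2--3), 210--225 (2006).

\bibitem{KLSa} E. de Klerk, M. Laurent, Z. Sun: An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. Math. Program. 151(2), 433--457 (2015).

\bibitem{KLSb} E. de Klerk, M. Laurent, Z. Sun: An error analysis for polynomial optimization over the simplex based on the multivariate hypergeometric distribution. SIAM J. Optim. 25(3), 1498--1514 (2015).

\bibitem{KLSV} E. de Klerk, M. Laurent, Z. Sun, J.C. Vera: On the convergence rate of grid search for polynomial optimization over the simplex. arXiv:1510.01163 (2015).

\bibitem{LC} E. Levin, V. Chandrasekaran: Any-dimensional polynomial optimization via de Finetti theorems. arXiv:2507.15632 (2025).

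\bibitem{MP} M. Minsky, S. Papert: Perceptrons. MIT Press (1969).

\bibitem{MS} T.S. Motzkin, E.G. Straus: Maxima for graphs and a new proof of a theorem of Tur\'an. Canad. J. Math. 17, 533--540 (1965).

\bibitem{Pol} G. P\'olya: \"Uber positive Darstellung von Polynomen. Vierteljschr. Naturforsch. Ges. Z\"urich 73, 141--145 (1928).

\bibitem{PR} V. Powers, B. Reznick: A new bound for P\'olya's theorem with applications to polynomials positive on polyhedra. J. Pure Appl. Algebra 164, 221--229 (2001).

\bibitem{SGO} W.R. Schucany, H.L. Gray, D.B. Owen: On bias reduction in estimation. J. Amer. Statist. Assoc. 66, 524--533 (1971).

\bibitem{Sun} Z. Sun: A refined error analysis for fixed-degree polynomial optimization over the simplex. J. Oper. Res. Soc. China 2(3), 379--393 (2014). arXiv:1312.5873.

\bibitem{Yil} E.A. Yildirim: On the accuracy of uniform polyhedral approximations of the copositive cone. Optim. Methods Softw. 27(1), 155--173 (2012).

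\end{thebibliography}

\end{document}
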